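\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}\quad}{\hfill$\blacksquare$\par\medskip}
\newcounter{example}
\newenvironment{example}{\par\medskip\refstepcounter{example}\noindent\textbf{Example \theexample}\quad}{\hfill$\square$\par\medskip}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathcal{S}}

\begin{document}

\begin{center}
{\large A NECESSARY AND SUFFICIENT CONDITION FOR THE\\[2pt]
GENERAL MANIPULABILITY THEOREM\\[2pt]
ON RICH PREFERENCE DOMAINS}\bigskip

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsc{abstract:} In a many-to-many matching model with strict preferences and pairwise stability, we characterize the rich preference domains on which the General Manipulability Theorem holds. A domain may distinguish types of agents and applies to markets of all sizes. It is rich if it contains certain reports that simply approve a set of partners. A stable rule must select a stable matching whenever one exists. The theorem holds if and only if every finite part of the domain admits positive weights satisfying an explicit system of linear inequalities, a condition we call balance. Neither substitutability nor the law of aggregate demand is necessary. For a fixed population with at least two agents on each side, the preferences that are balanced with unit weights form a maximal product domain. On rich substitutable domains that have one type per side and contain the unit-demand preferences, the law of aggregate demand is necessary even for the General Impossibility Theorem.

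\section{Introduction}

In a many-to-many matching market, each firm ranks sets of workers and each worker ranks sets of firms. A matching is \emph{stable} when nobody wishes to drop partners and no firm and worker wish to add each other. Two restrictions on preferences support most of the theory. \emph{Substitutability} guarantees that each side has an optimal stable matching (Roth, 1984; Blair, 1988). If the \emph{law of aggregate demand} (LAD) holds as well, the number of partners of an agent does not vary across stable matchings (Alkan, 2002).

A rule that selects stable matchings from reported preferences invites misreporting. In the marriage model, the \textbf{Non-Manipulability Theorem} of Dubins and Freedman (1981) says that an agent cannot profit from lying when the rule is optimal for its side. The \textbf{General Manipulability Theorem} goes the other way: under any stable rule, an agent who receives less than its best stable assignment can profit from lying. It implies the \textbf{General Impossibility Theorem}: whenever there are two stable matchings, somebody can profit from lying. For college admissions these two results are due to Sotomayor (1996, 2012).

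The closest earlier work is Manasero and Oviedo (2022). They prove the General Manipulability Theorem for many-to-many markets under substitutability and LAD, and they show by two examples that substitutability alone is not enough. We know of no wider domain on which it has been proved in this model. In related work, Chen, Egesdal, Pycia and Yenmez (2016) compare stable rules by their manipulability, and P\'erez-Castrillo and Sotomayor (2017) prove a version of the theorem for markets with money.

In this paper we replace both hypotheses by a condition that is necessary and sufficient. Take two individually rational sets of partners of an agent. Each partner that belongs to only one of them would be either welcomed or refused if offered in addition to the other. \emph{Balance} asks that the refused partners never outweigh the welcomed ones. We prove the following results.

\begin{enumerate}
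\item[(i)] On a rich domain, the General Manipulability Theorem holds for all populations and all stable rules if and only if the domain is balanced (Theorem \ref{main}). There are balanced domains with complementarities, and balanced domains that violate LAD, on which stable matchings always exist (Examples \ref{apprentice} and \ref{sizes}).

\item[(ii)] If the agents outside a coalition are balanced for common weights, the coalition can secure its assignment at any stable matching. If arbitrary approval reports are allowed, it can also force the whole outcome to be stable for the true preferences (Proposition \ref{enforce}). Manasero and Oviedo state this as an aim, but their report does not ensure it (Example \ref{unstable}).

\item[(iii)] For each fixed population with at least two agents per side, balance with unit weights defines a maximal product domain for the theorem (Theorem \ref{maximal}). It strictly contains the domain of Manasero and Oviedo.

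\item[(iv)] On rich substitutable domains, balance reduces to a test on the cycles of a graph (Corollary \ref{cycle}). If such a domain has one type per side and contains the unit-demand preferences, any violation of LAD destroys even the General Impossibility Theorem (Theorem \ref{impossible}).
\end{enumerate}

Several ingredients have precedents. Approving exactly one's target partners is the strategy used by Manasero and Oviedo. Their proof rests on Alkan's invariance result, which can fail under balance (Remark \ref{position}). We use instead a weighted double count, modelled on the counting proofs of that result. Weighted forms of LAD for substitutable choice go back at least to Fleiner (2003). Balance with unit weights is close in spirit to the nonexpansive networks of Feder (1992) and Subramanian (1994). Within the substitutable domain, Hatfield and Milgrom (2005) and Klijn and Yaz{\i}c{\i} (2014) prove maximality results for rural hospital theorems, and Theorem \ref{maximal}(b) adapts that style of construction. Do\u{g}an and Erdil (2026) also study preferences that apply across populations, in order to characterize existence and strategy-proofness.

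Section 2 describes the model. Section 3 defines matching games and domains and recalls the one matching result that we use. Section 4 introduces balance and proves the main result. Section 5 treats substitutable preferences, and Section 6 concludes.

\section{The Model}

Let $F$ and $W$ be disjoint finite sets of firms and workers. Each agent $a\in F\cup W$ has a strict linear order $\succ_a$ on the subsets of the other side, and $\succ$ denotes the profile. A set is \emph{acceptable} if it is preferred to $\emptyset$. We display a preference by listing its acceptable sets from best to worst, so $xy,x$ means $\{x,y\}\succ_a\{x\}\succ_a\emptyset$. We write $S+c$ for $S\cup\{c\}$.

The \emph{choice set} $Ch_a(S)$ is the $\succ_a$-best subset of $S$. Clearly,
\begin{equation}\label{cons}
Ch_a(S)\subseteq S'\subseteq S\quad\text{implies}\quad Ch_a(S')=Ch_a(S).
\end{equation}
A set $A$ is \emph{individually rational} for $a$ if $Ch_a(A)=A$. By (\ref{cons}), every choice set is individually rational. Put
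\[
\Gamma_a(A)=\{c: c\in Ch_a(A+c)\}.
\]
We say that $a$ \emph{welcomes} $c$ at $A$ if $c\in\Gamma_a(A)$, and \emph{refuses} $c$ at $A$ otherwise. If $A$ is individually rational, then $A\subseteq\Gamma_a(A)$.

\begin{definition}
A \textbf{matching} $\mu$ is a set of firm-worker pairs, and $\mu(a)$ is the set of partners of $a$. It is \textbf{stable} if each $\mu(a)$ is individually rational for $a$ and there is no \textbf{blocking pair}, that is, no $(f,w)\notin\mu$ with $w\in\Gamma_f(\mu(f))$ and $f\in\Gamma_w(\mu(w))$.
\end{definition}

The set of stable matchings is denoted by $\St(\succ)$. An agent with no partner is \emph{single}.

\begin{definition}
The preference $\succ_a$ is \textbf{substitutable} if $Ch_a(S)\cap S'\subseteq Ch_a(S')$ whenever $S'\subseteq S$. It satisfies \textbf{LAD} if $|Ch_a(S')|\le|Ch_a(S)|$ whenever $S'\subseteq S$. It has \textbf{unit demand} if all its acceptable sets are singletons.
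\end{definition}

None of these properties is assumed unless we say so.

\begin{definition}
An \textbf{approval preference} for a set $T$ prefers $A$ to $B$ whenever $B\subsetneq A\subseteq T$, and ranks every set not contained in $T$ below $\emptyset$.
\end{definition}

Such a preference chooses $S\cap T$ from $S$. It is therefore substitutable, satisfies LAD, and always welcomes exactly the members of $T$.

Finally, the order of Blair (1988) is defined by $A\succeq_a^B A'$ if $Ch_a(A\cup A')=A$. This relation implies $A\succeq_a A'$.

\section{Matching Games and Domains: Preliminaries}

Let $\mathcal{P}=\prod_a\mathcal{P}_a$, where $\mathcal{P}_a$ is the set of \emph{admissible} preferences of $a$. A \emph{stable rule} $h$ assigns a matching to each profile in $\mathcal{P}$, with $h(\succ)\in\St(\succ)$ whenever $\St(\succ)\ne\emptyset$. Together with a true profile $\succ\,\in\mathcal{P}$, it defines the \emph{matching game} $(F\cup W,\mathcal{P},h,\succ)$, in which each agent reports an admissible preference.

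A hypothesis such as ``substitutable and LAD'' specifies $\mathcal{P}$ for every population at once. We now formalize hypotheses of this kind, allowing them to refer to attributes such as seniority or working hours. Fix disjoint nonempty sets of \emph{firm types} and \emph{worker types}. A \emph{population} is a pair $(F,W)$ in which each agent has a type of its own side.

\begin{definition}
A \textbf{pattern} $P$ consists of a type $\theta$, a finite set $N$ of \textbf{slots}, a type $\tau(c)$ of the opposite side for each $c\in N$, and a strict linear order $\succ_P$ on $2^N$. A \textbf{domain} $\D$ is a set of patterns.
\end{definition}

The preference of an agent $a$ of type $\theta$ \emph{follows} $P$ if the slots can be filled with distinct agents of the prescribed types so that $\succ_a$ agrees with $\succ_P$ on sets of these agents and ranks all other sets below $\emptyset$. Identifying slots with the agents who fill them, we then have $Ch_a(S)=Ch_P(S\cap N)$. In a \emph{game on $\D$}, the population is arbitrary and the admissible preferences are those that follow a pattern of $\D$.

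We apply the vocabulary of Section 2 to patterns. An \emph{approval pattern} is one whose order is an approval preference for $N$. A domain is \emph{anonymous} if there is only one type on each side.

\begin{definition}
A domain $\D$ is \textbf{rich} if
\begin{enumerate}
\item[(R1)] it contains every approval pattern with at most one slot, and
\item[(R2)] whenever $A$ is individually rational for a pattern in $\D$ of type $\theta$, it contains an approval pattern of type $\theta$ whose slots are those of $A$, with the same types.
\end{enumerate}
\end{definition}

Any domain becomes rich once approval patterns are added to it. The anonymous domain of all substitutable LAD patterns is rich, and so is its many-to-one version, in which workers have unit demand.

\begin{proposition}[Roth, 1984; Blair, 1988]\label{known}
If all preferences are substitutable, there is $\mu_F\in\St(\succ)$ such that $\mu_F(f)\succeq_f^B\mu(f)$ and $\mu(w)\succeq_w^B\mu_F(w)$ for all $\mu\in\St(\succ)$, $f\in F$ and $w\in W$. There is also $\mu_W\in\St(\succ)$ with the roles of the two sides reversed.
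\end{proposition}

The rules that select these matchings are denoted by $h_F$ and $h_W$.

\section{Manipulability Property and Balance}

\begin{definition}\label{mp}
Agent $a$ has the \textbf{manipulability property} in the game $(F\cup W,\mathcal{P},h,\succ)$ if the following holds: whenever some $\mu\in\St(\succ)$ satisfies $\mu(a)\succ_a h(\succ)(a)$, there is $\succ_a'\in\mathcal{P}_a$ with
\[
h(\succ_{-a},\succ_a')(a)\succ_a h(\succ)(a).
\]
The \textbf{General Manipulability Theorem holds on $\D$} if every agent has this property in every game on $\D$.
\end{definition}

For substitutable profiles, the premise says that $a$ does not receive its assignment at the optimal stable matching of its side. Definition \ref{mp} then agrees with that of Manasero and Oviedo. Their manipulator approves only its target partners. The next example shows that the resulting outcome can be unstable for the true preferences.

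\begin{example}\label{unstable}
Consider the profile
\[
\begin{array}{llll}
f_1:w_3,w_1,w_2\quad & f_2:w_2,w_1\quad & f_3:w_3,w_4\quad & f_4:w_4,w_3\\
w_1:f_2,f_1 & w_2:f_1,f_2 & w_3:f_4,f_1,f_3\quad & w_4:f_3,f_4.
\end{array}
\]
Listing the partners of $f_1,\dots,f_4$ in order, we have $\mu_W=(w_2,w_1,w_4,w_3)$ and $\mu_F=(w_1,w_2,w_4,w_3)$. Suppose that $h(\succ)=\mu_W$. If $f_1$ approves only $w_1$, a stable rule may select $(w_1,w_2,w_3,w_4)$, which $(f_1,w_3)$ blocks at the true profile. By Proposition \ref{enforce} below, approving $\{w_1,w_3\}$ secures $w_1$ and keeps the outcome stable.
\end{example}

We now state our condition. For individually rational sets $A,B$ of agent $a$, split the symmetric difference $A\triangle B$ into its welcomed and refused parts:
\begin{align*}
I_a(A,B)&=\big((A\setminus B)\cap\Gamma_a(B)\big)\cup\big((B\setminus A)\cap\Gamma_a(A)\big),\\
O_a(A,B)&=(A\triangle B)\setminus I_a(A,B).
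\end{align*}
Both sets are symmetric in $A$ and $B$. A system of \emph{weights} assigns a number $\omega(a,c)>0$ to each ordered pair of agents on opposite sides. We do not require $\omega(a,c)=\omega(c,a)$.

\begin{definition}
The preference $\succ_a$ is \textbf{$\omega$-balanced} if, for all individually rational $A$ and $B$,
\begin{equation}\label{bal}
\sum_{c\in O_a(A,B)}\omega(c,a)\ \le\sum_{c\in I_a(A,B)}\omega(a,c).
\end{equation}
It is \textbf{evenly balanced} if this holds with all weights equal to $1$.

For patterns, weights are assigned to ordered pairs of types, and $a$ and $c$ in the weights in (\ref{bal}) are replaced by $\theta$ and $\tau(c)$. A domain is \textbf{balanced} if, for each finite subset of it, there are weights $\omega$ that make all patterns in the subset $\omega$-balanced.
\end{definition}

An approval preference has $O_a(A,B)=\emptyset$, so it is balanced for all weights. Making a domain rich by adding approval patterns therefore does not affect balance. A unit-demand preference is evenly balanced, because $A\triangle B$ has at most two members and its best member is welcomed.

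\begin{lemma}\label{count}
If all preferences are $\omega$-balanced and $\mu,\nu\in\St(\succ)$, then for every agent $a$, (\ref{bal}) holds with equality at $A=\mu(a)$, $B=\nu(a)$.
\end{lemma}

\begin{proof}
Write $I_a$ and $O_a$ for the two sets at $(\mu(a),\nu(a))$, and put
\[
s_a=\sum_{c\in I_a}\omega(a,c)-\sum_{c\in O_a}\omega(c,a)\ge0.
\]
We group the terms of $\sum_a s_a$ by pairs $(f,w)\in\mu\triangle\nu$. Each such pair gives one term of $s_f$ and one term of $s_w$. We cannot have both $w\in I_f$ and $f\in I_w$, since the pair would block the matching that does not contain it.

If $w\in I_f$ and $f\in O_w$, the pair contributes $\omega(f,w)-\omega(f,w)=0$. If $w\in O_f$ and $f\in I_w$, it contributes $-\omega(w,f)+\omega(w,f)=0$. If $w\in O_f$ and $f\in O_w$, its contribution is negative. Hence $\sum_a s_a\le0$, and every $s_a$ is zero.
\end{proof}

\begin{proposition}\label{enforce}
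Let $\mu\in\St(\succ)$ and $K\subseteq F\cup W$, and suppose that every agent outside $K$ has an $\omega$-balanced preference. Let $\succ'$ be obtained by giving each $a\in K$ an approval preference for a set $T_a$ with $\mu(a)\subseteq T_a\subseteq\Gamma_a(\mu(a))$.
\begin{enumerate}
\item[a)] We have $\mu\in\St(\succ')$, and every $\nu\in\St(\succ')$ satisfies $\nu(a)=\mu(a)$ for all $a\in K$.
\item[b)] If $T_a=\Gamma_a(\mu(a))$ for all $a\in K$, then
\[
\St(\succ')=\{\nu\in\St(\succ):\nu(a)=\mu(a)\text{ for all }a\in K\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
a) For $a\in K$, the set $\mu(a)$ is individually rational under $\succ_a'$, and the agents welcomed there are those in $T_a\subseteq\Gamma_a(\mu(a))$. A pair blocking $\mu$ at $\succ'$ would thus block it at $\succ$. So $\mu\in\St(\succ')$.

Let $\nu\in\St(\succ')$ and $a\in K$. All preferences in $\succ'$ are $\omega$-balanced, so Lemma \ref{count} applies to $\succ'$. Under $\succ_a'$ the set $O_a(\mu(a),\nu(a))$ is empty. Since weights are positive, equality in (\ref{bal}) forces $I_a(\mu(a),\nu(a))$ to be empty too. Hence $\nu(a)=\mu(a)$.

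b) Let $\nu$ be any matching that agrees with $\mu$ on $K$. For $a\in K$, the set $\nu(a)$ is individually rational under both $\succ_a$ and $\succ_a'$, and both preferences welcome the same agents at $\nu(a)$. So $\nu$ is stable at $\succ$ if and only if it is stable at $\succ'$. Now apply a).
\end{proof}

We turn to necessity. Call an agent $\ell$ \emph{excludable} at $\succ$ if $\ell$ has a partner in some stable matching, while there is a stable matching $\mu$ such that every agent $c$ on the other side refuses $\ell$ at $\mu(c)$.

\begin{lemma}\label{exclude}
If $\ell$ is excludable at $\succ\,\in\mathcal{P}$, there is a stable rule on $\mathcal{P}$ for which $\ell$ lacks the manipulability property at $\succ$. If all admissible preferences are substitutable, one can take $h_F$ when $\ell\in W$ and $h_W$ when $\ell\in F$.
\end{lemma}

\begin{proof}
Take $\mu$ as above. Since $\mu(c)\subseteq\Gamma_c(\mu(c))$ for all $c$, agent $\ell$ is single at $\mu$. Whatever $\ell$ reports, $\emptyset$ is individually rational for $\ell$ and nobody welcomes $\ell$, so $\mu$ remains stable. Let $h$ be a stable rule that selects $\mu$ at all profiles $(\succ_{-\ell},\succ_\ell')$. Then $\ell$ is single under every report. Yet $\ell$ has a nonempty stable assignment, which it prefers to $\emptyset$ by individual rationality.

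In the substitutable case let, say, $\ell\in W$. At each of these profiles, Proposition \ref{known} shows that the reported preference of $\ell$ chooses $\emptyset$ from its assignment under $h_F$. That assignment is individually rational, so it is empty.
\end{proof}

\begin{proposition}\label{build}
If $\D$ satisfies (R1) and is not balanced, then some population has an admissible profile with an excludable agent.
\end{proposition}

\begin{proof}
\emph{Step 1: a certificate.} Let $\D_0\subseteq\D$ be a finite set that admits no weights. Let $J$ be the finite set of ordered pairs $(\theta,\tau(c))$ and $(\tau(c),\theta)$ that occur in its patterns. Consider all triples $\gamma=(P,A,B)$ with $P\in\D_0$ and $A,B$ individually rational for $P$. If $P$ has type $\theta$, define
\[
v_\gamma=\sum_{c\in I_P(A,B)}e_{(\theta,\tau(c))}-\sum_{c\in O_P(A,B)}e_{(\tau(c),\theta)}\ \in\mathbb{Z}^J,
\]
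where the $e_j$ are the unit vectors. The system consisting of $v_\gamma\cdot\omega\ge0$ for all $\gamma$ and $\omega_j\ge1$ for all $j\in J$ has no solution. By Farkas' lemma, there are rational numbers $y_\gamma\ge0$ and a vector $z\ge0$, $z\ne0$, such that
\begin{equation}\label{farkas}
\sum_\gamma y_\gamma v_\gamma=-z.
\end{equation}
After scaling, we may assume that the $y_\gamma$ are integers.

\emph{Step 2: agents.} For each $\gamma=(P,A,B)$, create $2y_\gamma$ \emph{main agents} with pattern $P$. Give half of them $A$ as \emph{first set} and $B$ as \emph{second set}, and reverse the order for the other half. A slot of a main agent has \emph{kind 1} if it lies only in the first set, and \emph{kind 2} if it lies only in the second. It is \emph{common} if it lies in both, and \emph{idle} if it lies in neither. A slot of kind 1 or 2 is an $I$-slot or an $O$-slot, according as it lies in $I_P(A,B)$ or $O_P(A,B)$.

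Among the agents created for $\gamma$, each element of $A\triangle B$ occurs $y_\gamma$ times with each kind. So (\ref{farkas}) has the following meaning, for each kind $k\in\{1,2\}$ and each $(\theta,\theta')\in J$. The number of $O$-slots of kind $k$ and type $\theta$ owned by agents of type $\theta'$ exceeds, by exactly $z_{(\theta,\theta')}$, the number of $I$-slots of kind $k$ and type $\theta'$ owned by agents of type $\theta$.

\emph{Step 3: links.} We can therefore pair each $I$-slot with a different $O$-slot of the same kind, so that each slot in a pair has the type of the owner of the other. Join the two owners by a \emph{link} of that kind. Since $z\ne0$, some $O$-slot of kind 2 is left unpaired.

For each unpaired slot, including the common and idle ones, create an \emph{auxiliary agent} of the slot's type and link it to the owner. The link inherits the label of the slot. If the slot is idle, the auxiliary agent has the pattern with no slots. Otherwise it has the approval pattern with one slot, of the owner's type, and this slot is attached to the new link. These patterns lie in $\D$ by (R1).

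Every link joins a firm and a worker, but two agents may be joined by several links. To avoid this, number the links $1,\dots,m$ and replace each agent $a$ by copies $(a,i)$, $i\in\mathbb{Z}/m\mathbb{Z}$. Replace link $k$, between firm $f$ and worker $w$, by the $m$ links between $(f,i)$ and $(w,i+k)$. Each copy of an agent has exactly one copy of each of its links, and two agents are now joined at most once. Fill every slot with the agent at the other end of its link. This gives an admissible profile $\succ$.

\emph{Step 4: two stable matchings.} Let $\mu$ consist of the common links and the links of kind 1. Let $\nu$ consist of the common links and the links of kind 2. A main agent receives its first set in $\mu$ and its second set in $\nu$. An auxiliary agent is either single or matched to the agent it approves. So all assignments are individually rational.

Agents who are not linked refuse each other. A link outside $\mu$ is either idle or of kind 2. If it is idle, its auxiliary end refuses everybody. If it has kind 2, one of its ends is an $O$-slot of kind 2, whose owner refuses the other end at its first set. Hence $\mu$ is stable, and by symmetry so is $\nu$.

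Let $\ell$ be an auxiliary agent who fills an unpaired $O$-slot of kind 2. Then $\ell$ has a partner in $\nu$. At $\mu$, the owner of the slot refuses $\ell$, and so does every other agent, since $\ell$ fills no other slot. Thus $\ell$ is excludable.
\end{proof}

We can now prove the main result.

\begin{theorem}[General Manipulability Theorem]\label{main}
For a rich domain $\D$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\D$ is balanced.
\item[(ii)] For every population, admissible profile $\succ$, matching $\mu\in\St(\succ)$ and coalition $K\subseteq F\cup W$, the members of $K$ have admissible reports under which, when the others are truthful, every stable rule assigns $\mu(a)$ to each $a\in K$.
\item[(iii)] The General Manipulability Theorem holds on $\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). The profile $\succ$ uses finitely many patterns. Take weights for these patterns, and give each ordered pair of agents the weight of its pair of types. Then all preferences in $\succ$ are $\omega$-balanced. By (R2), each $a\in K$ has an admissible approval preference for $\mu(a)$. By Proposition \ref{enforce}(a), the reported profile has a stable matching, and each of its stable matchings agrees with $\mu$ on $K$. This proves (ii).

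Statement (ii) with $K=\{a\}$ gives (iii). If (i) fails, Proposition \ref{build} and Lemma \ref{exclude} show that (iii) fails.
\end{proof}

For anonymous domains that contain the unit-demand preferences, the weights disappear. The resulting domain is maximal even when the population is held fixed.

\begin{theorem}\label{maximal}
a) Let $\D$ be a rich anonymous domain that contains all unit-demand patterns of both sides. The General Manipulability Theorem holds on $\D$ if and only if all its patterns are evenly balanced.

b) Fix $F$ and $W$ with $|F|,|W|\ge2$, and let $\mathcal{E}$ be the set of profiles of evenly balanced preferences. Every agent has the manipulability property in every game with $\mathcal{P}=\mathcal{E}$. For every product set $\mathcal{P}\supsetneq\mathcal{E}$, the property fails for some stable rule, profile and agent.
\end{theorem}

\begin{proof}
a) There are only two weights. In the pattern $x,y$, the sets $A=\{x\}$ and $B=\{y\}$ give $I=\{x\}$ and $O=\{y\}$. Imposing (\ref{bal}) for this pattern on both sides forces the two weights to be equal. These two patterns can be added to any finite subset of $\D$. So $\D$ is balanced if and only if all its patterns are evenly balanced, and Theorem \ref{main} applies.

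b) The first claim follows from Proposition \ref{enforce}(a), since approval preferences are evenly balanced. For the second, we may suppose by symmetry that a firm $f$ has an admissible preference with individually rational sets $A,B$ such that $|O|>|I|$, where $O=O_f(A,B)$ and $I=I_f(A,B)$. Choose an injection $d:I\to O$, put $U=I\cup d(I)$, and choose a firm $g\ne f$.

Workers in $I$ have the preference $g,f$, and workers in $d(I)$ have the preference $f,g$. The other workers in $A\cup B$ accept only $f$. All remaining workers, and all firms other than $f$ and $g$, accept nobody.

To define $\succ_g$, divide $U$ into the blocks $\{c,d(c)\}$, $c\in I$. If exactly one member of a block lies in $A$, give the block the unit-demand order $\{d(c)\},\{c\}$. Otherwise give it the order $\{c,d(c)\},\{d(c)\}$. The latter is evenly balanced: the only pair of individually rational sets with a refused member is $\emptyset$ and $\{c,d(c)\}$, where $c$ is refused and $d(c)$ is welcomed. Firm $g$ compares subsets of $U$ lexicographically, block by block, and ranks all other sets below $\emptyset$. It chooses separately in each block, so $\succ_g$ is evenly balanced. The profile thus lies in $\mathcal{P}$.

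Define $\mu(f)=A$, $\mu(g)=U\setminus A$, and $\nu(f)=B$, $\nu(g)=U\setminus B$. Firm $g$ holds one member of each block of the first sort, and both or neither of the members of each block of the second sort. So all assignments are individually rational. Only two cases can give a blocking pair for $\mu$.
\begin{itemize}
\item The pair is $(f,w)$ with $w\in B\setminus A$. If $w\in O$, then $f$ refuses $w$. If $w\in I$, then $w$ is matched to $g$, her first choice.
\item The pair is $(g,w)$ with $w\in U\cap A$. If $w\in d(I)$, then $w$ is matched to $f$, her first choice. If $w\in I$, then either her block is of the first sort and $g$ holds $d(w)$, or it is of the second sort and $g$ holds neither member. In both cases $g$ refuses $w$.
\end{itemize}
So $\mu$ is stable. Since $U\subseteq A\triangle B$, the construction is symmetric in $A$ and $B$, and $\nu$ is stable too. Take $\ell\in O\setminus d(I)$, say with $\ell\in B\setminus A$. Every firm refuses $\ell$ at $\mu$, and $\ell$ has a partner in $\nu$. Lemma \ref{exclude} completes the proof.
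\end{proof}

\begin{remark}\label{position}\upshape
Even balance implies LAD. Indeed, let $S'\subseteq S$, $A=Ch_a(S)$ and $B=Ch_a(S')$. By (\ref{cons}), $B\setminus A\subseteq O_a(A,B)$, and so
\[
|B\setminus A|\le|O_a(A,B)|\le|I_a(A,B)|\le|A\setminus B|.
\]
The converse fails for the preference whose only acceptable set is $xy$.

The preference $xy,x$ is evenly balanced but not substitutable. In the market
\[
f_1:w_1w_2,w_1\qquad f_2:w_1w_2,w_2\qquad w_1:f_1f_2,f_2\qquad w_2:f_1f_2,f_1,
\]
both the empty matching and the complete matching are stable. So the General Manipulability Theorem does not require the number of partners to be the same across stable matchings.
\end{remark}

The next example is a balanced domain with complementarities on which stable matchings always exist.

\begin{example}\label{apprentice}
Workers are seniors or apprentices, and have unit demand. Fix an integer $r\ge1$. Each firm has a quota $q$ and ranks its eligible workers within each category. A set of eligible workers is \emph{feasible} if it has at most $q$ seniors and at most $r$ apprentices per senior. The firm first hires the best available eligible seniors, up to $q$. If it hires $s$ of them, it then hires the best available eligible apprentices, up to $rs$. This choice comes from a strict order that compares feasible sets lexicographically, seniors first, and ranks other sets below $\emptyset$. It is not substitutable in general, since losing a senior can force the firm to drop apprentices.

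Let $\omega(f,w)=\omega(w,f)$ be $r$ if $w$ is a senior and $1$ if $w$ is an apprentice. Workers are $\omega$-balanced, because they have unit demand and all weights involving a given worker are equal.

For a firm, the individually rational sets are the feasible ones. Let $A$ and $B$ be feasible, with $s_A,s_B$ seniors and $j_A,j_B$ apprentices. A worker in $A\setminus B$ is refused exactly when her category is full in $B$ and she ranks below all its members in $B$. Hence, within a category, refused workers cannot occur in both $A\setminus B$ and $B\setminus A$. Let $\sigma$ be the number of welcomed seniors in $A\triangle B$ minus the number of refused ones, and define $\alpha$ likewise for apprentices.

If no senior is refused, then $\sigma\ge|s_A-s_B|$. If one is refused, say in $A\setminus B$, then $s_B=q$ and $\sigma\ge s_B-s_A=|s_A-s_B|$. If no apprentice is refused, then $\alpha\ge0$. If one is refused, say in $A\setminus B$, then $j_B=rs_B$ and $\alpha\ge j_B-j_A\ge-r|s_A-s_B|$. In every case $r\sigma+\alpha\ge0$, which is (\ref{bal}).

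Adding the approval patterns of firms gives a rich balanced domain, so Theorem \ref{main} applies. A stable matching is obtained by running the algorithm of Gale and Shapley (1962) for the seniors, and then for the apprentices with the resulting quotas. Firms with approval preferences have no binding quota in either round.
\end{example}

\section{The Characterization with Substitutable Preferences}

Under substitutability, balance can be checked one partner at a time. A \emph{displacement} of $\succ_a$ is a pair $(c,X)$ such that, for some individually rational set $S$, we have $c\in\Gamma_a(S)\setminus S$ and $X=S\setminus Ch_a(S+c)$.

\begin{proposition}\label{subst}
A substitutable preference $\succ_a$ is $\omega$-balanced if and only if every displacement $(c,X)$ satisfies
\begin{equation}\label{disp}
\sum_{d\in X}\omega(d,a)\le\omega(a,c).
\end{equation}
In particular, it is evenly balanced if and only if it satisfies LAD.
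\end{proposition}

\begin{proof}
Let $(c,X)$ be a displacement arising from $S$, and put $A=Ch_a(S+c)$. Then $I_a(A,S)=\{c\}$ and $O_a(A,S)=X$, by (\ref{cons}). So (\ref{bal}) implies (\ref{disp}).

Conversely, assume (\ref{disp}). Let $A,B$ be individually rational, let $C=Ch_a(A\cup B)$, and write $C\setminus A=\{c_1,\dots,c_k\}$. Put $S_0=A$ and $S_i=Ch_a(S_{i-1}+c_i)$. By substitutability, a member of $C$ is chosen from every subset of $A\cup B$ that contains it. Thus each step is a displacement, and $C\subseteq S_k\subseteq A\cup B$. By (\ref{cons}), $S_k=Ch_a(S_k)=C$. Every member of $A\setminus C$ is therefore displaced at some step, and summing (\ref{disp}) gives
\[
\sum_{d\in A\setminus C}\omega(d,a)\le\sum_{c\in C\setminus A}\omega(a,c).
\]
The same inequality holds with $B$ in place of $A$. The sets $C\setminus A$ and $C\setminus B$ are disjoint, their union is $C\cap(A\triangle B)$, and by substitutability they lie in $I_a(A,B)$. Hence $O_a(A,B)\subseteq(A\setminus C)\cup(B\setminus C)$. Adding the two inequalities gives (\ref{bal}).

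LAD forces $|X|\le1$ in every displacement, so it implies even balance. The converse was shown in Remark \ref{position}.
\end{proof}

Propositions \ref{enforce}(b) and \ref{subst} give the following corollary.

\begin{corollary}\label{old}
Suppose that the agents outside $K$ have substitutable LAD preferences, and that the members of $K$ may report any substitutable LAD preference. For every $\mu\in\St(\succ)$, the members of $K$ have reports under which every stable rule selects a matching that agrees with $\mu$ on $K$ and is stable at the true profile $\succ$.
\end{corollary}

The theorem of Manasero and Oviedo, including its improvement in the Blair order, follows by taking $K=\{a\}$ and letting $\mu$ be the optimal stable matching of the side of $a$.

For a domain of substitutable patterns, the weights can be eliminated. Define the \emph{displacement graph}, whose vertices are the ordered pairs of types on opposite sides. For each pattern of type $\theta$, each of its displacements $(c,X)$ and each $d\in X$, draw an arc from $(\theta,\tau(c))$ to $(\tau(d),\theta)$. Call the arc \emph{branching} if $|X|\ge2$.

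\begin{corollary}\label{cycle}
The General Manipulability Theorem holds on a rich domain of substitutable patterns if and only if no branching arc lies on a directed cycle. When it fails, it fails for $h_F$ or for $h_W$.
\end{corollary}

\begin{proof}
By (\ref{disp}), weights cannot increase along an arc, and they strictly decrease along a branching arc. So if a cycle contains a branching arc, the finitely many patterns that generate it admit no weights.

Suppose that there is no such cycle, and take finitely many patterns. In the graph that they generate, let $\rho(v)$ be the number of vertices reachable from $v$, including $v$. Let $M\ge1$ bound $|X|$ over their displacements, and put $\omega(v)=M^{\rho(v)}$. The number $\rho$ does not increase along any arc, and it drops by at least one along a branching arc. So (\ref{disp}) holds.

The equivalence now follows from Theorem \ref{main} and Proposition \ref{subst}. The last claim follows from Proposition \ref{build} and Lemma \ref{exclude}.
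\end{proof}

\begin{example}\label{sizes}
Workers have unit demand and are either full-time, of size $2$, or part-time, of size $1$. Firms may have any substitutable preference for which the total size of $Ch_f(S)$ does not fall as $S$ grows. This domain is rich. Setting $\omega(f,w)=\omega(w,f)$ equal to the size of $w$ verifies (\ref{disp}), so the General Manipulability Theorem holds. With $w_2$ full-time and $w_1,w_3$ part-time, the domain contains the preference $w_2,w_1w_3,w_1,w_3$, which Manasero and Oviedo use to illustrate a violation of LAD.
\end{example}

On anonymous domains that contain the unit-demand preferences, a violation of LAD has a much stronger consequence. Say that the \emph{General Impossibility Theorem holds on $\D$} if, in every game on $\D$ with $|\St(\succ)|\ge2$, some agent gains from an admissible misreport when the others are truthful.

\begin{theorem}\label{impossible}
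Let $\D$ be a rich anonymous domain of substitutable patterns that contains all unit-demand patterns of both sides. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Every pattern in $\D$ satisfies LAD.
\item[(ii)] The General Manipulability Theorem holds on $\D$.
\item[(iii)] The General Impossibility Theorem holds on $\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{subst} and Theorem \ref{main}, (i) implies (ii). If $|\St(\succ)|\ge2$, then $\mu_F\ne\mu_W$ by Proposition \ref{known}. So $h(\succ)$ differs from one of them, and some agent on the corresponding side strictly prefers that matching. Hence (ii) implies (iii).

Suppose that (i) fails, say for a firm pattern $P$. By Proposition \ref{subst}, there are an individually rational set $S$, a slot $u\notin S$ with $u\in Ch_P(S+u)$, and distinct slots $x,y\in S\setminus Ch_P(S+u)$. Let $R=S\setminus\{x,y\}$. By substitutability, all subsets of $S$ are individually rational.

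Take four firms $f_1,f_2,g_1,g_2$. Below, $i\in\{1,2\}$ and $j=3-i$. Firm $f_i$ follows $P$, with its slots $x,y,u$ filled by workers $x_i,u_j,u_i$, respectively. Its slots in $R$ are filled by a set $R_i$ of further workers who accept only $f_i$. Its remaining slots are filled by workers who accept nobody. The other preferences are
\[
x_i:f_i,g_i\qquad\qquad u_i:g_i,f_j,f_i\qquad\qquad g_i:x_i,u_i.
\]

\emph{There are two stable matchings.} Let $\nu(f_i)=R_i+x_i$ and $\nu(g_i)=\{u_i\}$. All assignments are individually rational and every worker has her first choice, so $\nu=h_W(\succ)$. Next, let $\mu(g_i)=\{x_i\}$, and let $\mu(f_i)$ be the copy of $Ch_P(S+u)$ at $f_i$, which consists of $u_i$ and part of $R_i$. These assignments are individually rational, and $g_i$ has its first choice. By (\ref{cons}), $f_i$ refuses the other workers in its copy of $S+u$. Its remaining slots hold workers who accept nobody. So $\mu$ is stable, and $\mu\ne\nu$.

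We show that nobody can gain by misreporting under $h_W$. This is clear for workers. For each substitutable report $\succ'$ of a firm, with choice function $Ch'$, we exhibit a matching $\lambda$ that is stable at the reported profile. By Proposition \ref{known}, the firm then cannot obtain a worker who strictly prefers her partner in $\lambda$ to it.

\emph{Firm $g_i$ deviates.} If $Ch'(\{u_i\})=\{u_i\}$, let $\lambda=\nu$. Otherwise obtain $\lambda$ from $\nu$ by moving $u_i$ to $f_j$, which then holds its copy of $S$. In that case only $u_i$ lacks her first choice, and $g_i$, the one firm she prefers, refuses her. In both cases $\lambda$ is stable and $x_i$ is matched to $f_i$. So $g_i$ cannot obtain $\{x_i\}$, the only set that it prefers to $\{u_i\}$.

\emph{Firm $f_i$ deviates.} Let $\lambda(f_i)=Ch'(R_i+x_i)$, and leave the unchosen members of $R_i$ single. If $x_i$ is chosen, keep the rest of $\nu$. Otherwise move $x_i$ to $g_i$ and $u_i$ to $f_j$. All assignments are individually rational. An unchosen member of $R_i+x_i$ prefers only $f_i$ to her assignment, and $f_i$ refuses her by (\ref{cons}). If $u_i$ has moved, she prefers only $g_i$, which holds its first choice. All other workers have their first choices, so $\lambda$ is stable.

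Both $u_1$ and $u_2$ prefer their partners in $\lambda$ to $f_i$. The only other workers who accept $f_i$ are those in $R_i+x_i$. So $f_i$ obtains a subset of $\nu(f_i)$. Since $\nu(f_i)$ is individually rational, this is not an improvement.

Hence (iii) fails.
\end{proof}

\section{Concluding remarks}

On rich domains, the General Manipulability Theorem is equivalent to balance. For a finite list of patterns, balance is a linear feasibility problem. A solution shows that every stable assignment can be secured, and a certificate of infeasibility yields a market in which the theorem fails.

The results have three limits. First, necessity in Theorem \ref{main} lets the population vary. For one given profile we claim only sufficiency, and for a fixed population we prove the maximality statement of Theorem \ref{maximal}(b). Second, the characterization concerns pairwise stability. Sufficiency covers any rule that selects from a refinement of it, but we do not claim necessity for such rules when there are complementarities. Third, balance does not guarantee existence: the evenly balanced profile
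\[
f_1:w_1w_2,w_1\qquad f_2:w_2,w_1\qquad w_1:f_2,f_1\qquad w_2:f_1,f_2
\]
has no stable matching. This does not affect the manipulations above, because by Proposition \ref{enforce} they always lead to a profile at which the target matching is still stable.

\section*{References}

\begin{enumerate}
\item Alkan, A. (2002). ``A Class of Multipartner Matching Markets with a Strong Lattice Structure,'' \textit{Economic Theory}, \textbf{19}: 737--746.

\item Blair, C. (1988). ``The Lattice Structure of the Set of Stable Matchings with Multiple Partners,'' \textit{Mathematics of Operations Research}, \textbf{13}: 619--628.

\item Chen, P., Egesdal, M., Pycia, M. and Yenmez, M. B. (2016). ``Manipulability of Stable Mechanisms,'' \textit{American Economic Journal: Microeconomics}, \textbf{8}(2): 202--214.

\item Do\u{g}an, B. and Erdil, A. (2026). ``Matching with Attributes,'' arXiv:2612.39028.

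\item Dubins, L. and Freedman, D. (1981). ``Machiavelli and the Gale-Shapley Algorithm,'' \textit{American Mathematical Monthly}, \textbf{88}: 485--494.

\item Feder, T. (1992). ``A New Fixed Point Approach for Stable Networks and Stable Marriages,'' \textit{Journal of Computer and System Sciences}, \textbf{45}: 233--284.

\item Fleiner, T. (2003). ``A Fixed-Point Approach to Stable Matchings and Some Applications,'' \textit{Mathematics of Operations Research}, \textbf{28}: 103--126.

\item Gale, D. and Shapley, L. (1962). ``College Admissions and the Stability of Marriage,'' \textit{American Mathematical Monthly}, \textbf{69}: 9--15.

\item Hatfield, J. W. and Milgrom, P. (2005). ``Matching with Contracts,'' \textit{American Economic Review}, \textbf{95}: 913--935.

\item Klijn, F. and Yaz{\i}c{\i}, A. (2014). ``A Many-to-Many `Rural Hospital Theorem','' \textit{Journal of Mathematical Economics}, \textbf{54}: 63--73.

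\item Manasero, P. B. and Oviedo, J. (2022). ``General Manipulability Theorem for a Matching Model,'' arXiv:2210.06549.

\item P\'erez-Castrillo, D. and Sotomayor, M. (2017). ``On the Manipulability of Competitive Equilibrium Rules in Many-to-Many Buyer-Seller Markets,'' \textit{International Journal of Game Theory}, \textbf{46}: 1137--1161.

\item Roth, A. (1984). ``Stability and Polarization of Interests in Job Matching,'' \textit{Econometrica}, \textbf{52}: 47--57.

\item Sotomayor, M. (1996). ``Admission Mechanisms of Students to Colleges. A Game-Theoretic Modeling and Analysis,'' \textit{Brazilian Review of Econometrics}, \textbf{16}: 25--63.

\item Sotomayor, M. (2012). ``A Further Note on the College Admission Game,'' \textit{International Journal of Game Theory}, \textbf{41}: 179--193.

\item Subramanian, A. (1994). ``A New Approach to Stable Matching Problems,'' \textit{SIAM Journal on Computing}, \textbf{23}: 671--700.
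\end{enumerate}

\end{document}
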